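# Hyperproperty Verification on a Budget: Temporal Safety and Reachability Are Decidable for Every Quantifier Prefix

Claude

*Autonomous unpublished manuscript*

## Abstract

Beutner and Finkbeiner verify temporal safety and temporal reachability formulas of HyperLTL by multi-agent planning. We study these two classes in the presence of one resource. The quantified executions jointly earn and spend credit, starting from a given budget, and the formula may assert, under an even number of negations, that the credit has not run out. Such properties need not be ω-regular. We prove that model checking on finite-state systems remains decidable for every quantifier prefix.

With $k\ge1$ alternations, the problem is complete for the fast-growing class $\mathbf F_{\Omega_k}$, where $\Omega_k$ is a tower of $k$ ω's. The exception is reachability with a leading universal quantifier, which is $\mathbf F_{\Omega_{k-1}}$-complete for $k\ge2$ and primitive recursive for $k=1$. For unbounded $k$, the problem is $\mathbf F_{\varepsilon_0}$-complete. The planning encoding can be solved at level $\lceil k/2\rceil$, so for safety and $k\ge2$ it is provably cheaper than model checking. Conjoining safety with reachability, or dropping the restriction on negations, leads to undecidability.

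## 1 Introduction

Planning problems often involve a resource, such as fuel or money, that must not run out. In this paper, we add such a resource to hyperproperties and ask what it costs to verify them, both exactly and by planning.

**Hyperproperties with a Budget.** HyperLTL (Clarkson et al. 2014) relates several executions of a system by quantifying over them. Non-inference, for example, requires every execution $\pi$ to be matched by an execution $\pi'$ that has the same public input $l$ and output $o$, and on which the secret $h$ never holds.

Exact agreement is often too much to ask. We may instead let the pair earn one unit of credit whenever the outputs agree, and pay 99 units whenever they differ. Writing $\mathsf{ok}$ for "the credit has never been negative", we obtain

$$\forall\pi.\,\exists\pi'.\ \mathsf G\big(\mathsf{ok}\wedge(l_\pi\leftrightarrow l_{\pi'})\wedge\neg h_{\pi'}\big).\tag{BNI}$$

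With initial budget $c$, the outputs may differ in at most $(t+c)/100$ of the first $t$ steps. The same mechanism bounds accumulated output deviation by accumulated input deviation, or the cost of one execution by that of another. Credit can be saved without limit, so the relation between the executions is not ω-regular, and the usual algorithm based on automata complementation does not apply.

**Verification on a Budget.** Beutner and Finkbeiner (2024) concentrate on bodies that express *temporal safety* or *temporal reachability*. We show that these two classes stay decidable on finite-state systems when one resource with a given budget is added and $\mathsf{ok}$ occurs only positively. For a prefix with $k\ge1$ alternations, the complexity of model checking is as follows.

| Body | Prefix begins with $\exists$ | Prefix begins with $\forall$ |
|---|---|---|
| Safety | $\mathbf F_{\Omega_k}$-complete | $\mathbf F_{\Omega_k}$-complete |
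| Reachability | $\mathbf F_{\Omega_k}$-complete | $\mathbf F_{\Omega_{k-1}}$-complete for $k\ge2$; primitive recursive for $k=1$ |

One alternation thus already gives Ackermannian complexity for safety, and two give hyper-Ackermannian complexity. With unrestricted prefixes, the problem is decidable, but Peano arithmetic cannot prove that any decision procedure for it terminates.

**The Price of Completeness.** The planning encoding is sound but incomplete, and its motivation is to be cheaper than exact verification. Our classification makes the saving provable. Model checking of safety formulas climbs one level per alternation, whereas planning climbs at most one level per *pair* of alternations. Consequently, for safety formulas with $k\ge2$ alternations, no translation of complexity below level $\Omega_k$ can make the encoding complete while keeping the prefix.

## 2 High-Level Overview

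We first describe the three ideas behind the classification.

**Trees of Configurations.** After finitely many steps of the outermost paths, the possibilities for the remaining paths form a tree with one level per alternation. Its leaves record locations, an automaton state, and a credit. More credit never hurts, which induces an order on trees. If the verdict changes at a late horizon, we obtain a long sequence in which no tree is below a later one. The Paris–Harrington theorem in dimension $k+1$ bounds its length.

**A Free Universal Block.** For reachability with a leading $\forall$, a counterexample is an infinite word that avoids the goal. Every long finite word contains deeply nested repetitions. Along them, the trees that reach the goal form an increasing chain of sets, and these trees have one level fewer. Once the chain stalls, one repetition can be iterated forever.

**Comparing Ordinals with One Resource.** A single resource can check that an earlier count is at least a later count, but cannot check the converse. Such checks nevertheless suffice to compare ordinals written as nested lists. The comparison can begin with either quantifier, so each level of nesting costs only one alternation. This lets us compute a fast-growing function, run a counter machine, and invert the computation to confirm that nothing was lost.

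## 3 Related Work

**HyperLTL Verification.** Without resources, model checking is Tower-complete (Rabe 2016; Mascle and Zimmermann 2020). The planning encoding has been developed further as a game under partial information (Beutner and Finkbeiner 2025), and ω-regular prophecies make such games complete (Beutner and Finkbeiner 2022; Winter and Zimmermann 2025).

The closest non-regular logic is that of Kuske, Winter, and Zimmermann (2026), whose bodies are visibly pushdown automata. There, model checking is decidable if the first quantifier block controls the stack, and undecidable if a later block does. Our credit may depend on all paths. Decidability comes from monotonicity.

**Resources and Partial Observation.** Special cases with one alternation are known in other terms. Safety formulas with prefix $\exists\forall$ capture energy games with a blind controller. Energy games with partial observation are decidable for a given budget and undecidable for an unknown one (Degorre et al. 2010), and the former problem is Ackermann-complete (Pérez 2017). The prefix $\forall\exists$ captures trace universality of one-counter nets, which is also Ackermann-complete (Hofman and Totzke 2014). We know of no earlier result on model checking such properties with two or more alternations. Our treatment of planning uses the nested knowledge construction that goes back to Peterson and Reif (1979).

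**Fast-Growing Complexity.** We use the classes of Schmitz (2016). Other $\mathbf F_{\varepsilon_0}$-complete problems are due to Haase, Schmitz, and Schnoebelen (2014) and Decker and Thoma (2016). Balasubramanian and Schmidt (2026) gave the first natural complete problems for all levels $\mathbf F_{\Omega_k}$, and Balasubramanian (2020) bounded bad sequences of finite sets of vectors.

Several of our tools are borrowed. Passing from sequences of sets to arrays is due to Nash-Williams (1965), and our arrays resemble those in Friedman's adjacent Ramsey theorem (Friedman and Pelupessy 2016). The nested repetitions are those of Zimin (1984). Similar drops in complexity are known for faulty channel machines and safety MTL (Bouyer et al. 2012; Lazić, Ouaknine, and Worrell 2016). Computing and then inverting a fast-growing function follows Schnoebelen (2010), and our undecidability proof uses the restart argument of Mayr (2003).

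## 4 Preliminaries

### 4.1 Transition Systems

A transition system $\mathcal T=(L,l_{\mathit{init}},\mathbb D,\kappa,\ell)$ has finite sets of locations $L$ and directions $\mathbb D$, a transition function $\kappa:L\times\mathbb D\to L$, and a labeling $\ell:L\to2^{AP}$. A path starts in $l_{\mathit{init}}$ and follows an infinite sequence of directions.

### 4.2 HyperLTL with a Budget

**Definition 1.** A *budget formula* $\varphi$ consists of a sentence $\mathbb Q\pi_1\ldots\mathbb Q\pi_n.\,\psi$, a weight function $w:2^{AP\times\{\pi_1,\ldots,\pi_n\}}\to\mathbb Z$, and a budget $c\in\mathbb N$. Each $\mathbb Q$ is $\forall$ or $\exists$. The body $\psi$ is an LTL formula, built with $\neg,\wedge,\mathsf X,\mathsf U$ from atoms $a_{\pi_i}$ and the atom $\mathsf{ok}$. Every occurrence of $\mathsf{ok}$ lies under an even number of negations.

Given paths for all variables, let $\sigma_t$ be the set of indexed propositions that hold at time $t$. The *credit* starts at $e_0=c$. We set $e_{t+1}=e_t+w(\sigma_t)$ if both $e_t$ and this sum are non-negative, and $e_{t+1}=-1$ otherwise. The atom $\mathsf{ok}$ holds at time $t$ iff $e_t\ge0$. Quantifiers range over the paths of $\mathcal T$, as usual. We fix $W\ge1$ bounding all absolute weights.

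Regard $\mathsf{ok}$ as an ordinary proposition. The formula is a *temporal safety formula* if $\psi$ is recognized by a deterministic finite-state automaton that accepts by never visiting a marked state. It is a *temporal reachability formula* if some such automaton recognizes $\psi$ by eventually visiting a marked state. In both cases, the automaton can be computed in elementary time.

A prefix with $k$ alternations has blocks $0,\ldots,k$. We write $\mathbb Q_j$ for the quantifier of block $j$ and $A_j$ for the set of joint directions of its paths.

### 4.3 Fast-Growing Complexity Classes

Let $\omega_0(\alpha)=\alpha$, $\omega_{j+1}(\alpha)=\omega^{\omega_j(\alpha)}$, and $\Omega_k=\omega_k(1)$. We use the fundamental sequences

$$(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta(x+1),\qquad(\gamma+\omega^\lambda)[x]=\gamma+\omega^{\lambda[x]},\qquad\varepsilon_0[x]=\Omega_{x+1},$$

where $\lambda$ is a limit, and we put $(\beta+1)[x]=\beta$. The Hardy functions are $H^0(x)=x$, $H^{\beta+1}(x)=H^\beta(x+1)$, and $H^\lambda(x)=H^{\lambda[x]}(x)$. They are increasing in $x$. Let $F_\alpha=H^{\omega^\alpha}$.

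Below, $\alpha\in\{\Omega_1,\Omega_2,\ldots,\varepsilon_0\}$. The class $\mathcal F_{<\alpha}$ consists of the functions computable in time bounded by a fixed iterate of some $F_\beta$ with $\beta<\alpha$. It contains all primitive recursive functions and is closed under composition. The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha(p(\cdot))$ for some $p\in\mathcal F_{<\alpha}$. Hardness refers to reductions in $\mathcal F_{<\alpha}$.

We use three facts from Schmitz (2016, Sections 4 and 5):

- For $f,g\in\mathcal F_{<\alpha}$, there is $p\in\mathcal F_{<\alpha}$ with $f\circ F_\alpha\circ g\le F_\alpha\circ p$.
- $F_\alpha$ is computable in time $F_\alpha\circ p$ for some $p\in\mathcal F_{<\alpha}$.
- No $\mathbf F_\alpha$-hard problem is decided by a function in $\mathcal F_{<\alpha}$.

## 5 Verification on a Budget

Fix $\mathcal T$ and a temporal safety or reachability formula $\varphi$. A *configuration* is a pair $(s,e)$ with $e\in\mathbb N\cup\{-1\}$. Here $s=\langle l_1,\ldots,l_n,q\rangle$ lists one location per path and an automaton state, and ranges over a finite set $S$. A direction for each path determines the next configuration.

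### 5.1 Bounding the Horizon

**Definition 2.** A *tree of height $h$* is a finite tree whose leaves all have depth $h$ and are labeled with configurations. Each depth $1,\ldots,h$ is declared existential or universal. We order trees of the same kind recursively.

- For leaves, $(s,e)\le(s',e')$ iff $s=s'$ and $e\le e'$.
- If the children are existential, $X\le Y$ iff every child of $X$ is below some child of $Y$.
- If the children are universal, $X\le Y$ iff every child of $Y$ is above some child of $X$.

A sequence $X_0,\ldots,X_N$ is *bad* if $X_i\not\le X_j$ whenever $i<j$.

**Lemma 1.** *Fix a strictly increasing primitive recursive $f$ with $f(x)>x$. Consider bad sequences $X_0,\ldots,X_N$ of height $h$ in which all credits in $X_i$ are at most $f^i(a)$.*

1. *For fixed $h\ge1$, there is $p\in\mathcal F_{<\Omega_h}$ with $N<F_{\Omega_h}(p(|S|+a))$.*
2. *For $h=0$, $N$ has a primitive recursive bound in $|S|+a$.*
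3. *There is $p\in\mathcal F_{<\varepsilon_0}$ with $N<F_{\varepsilon_0}(p(h+|S|+a))$ for all $h$.*

**Theorem 1.** *For fixed $k\ge1$, model checking of temporal safety and temporal reachability budget formulas with $k$ alternations is in $\mathbf F_{\Omega_k}$. For unrestricted prefixes, it is in $\mathbf F_{\varepsilon_0}$.*

*Proof Sketch.* Beyond the bound of Lemma 1 for height $k$, the verdict on finite paths no longer depends on their length. Appendices A.1 and A.2 contain the full proofs. ∎

### 5.2 Reachability with a Leading Universal Block

**Theorem 2.** *Consider temporal reachability budget formulas with $k$ alternations that begin with $\forall$. Model checking is in $\mathbf F_{\Omega_{k-1}}$ for fixed $k\ge2$, and is primitive recursive for $k=1$.*

*Proof Sketch.* Nested repetitions in a long counterexample yield either an infinite counterexample or a bad sequence of height $k-1$. See Appendix A.3. ∎

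### 5.3 Lower Bounds

**Theorem 3.** *Fix any prefix with $k\ge1$ alternations. Model checking of budget formulas with this prefix is*

1. *$\mathbf F_{\Omega_k}$-hard for temporal safety;*
2. *$\mathbf F_{\Omega_k}$-hard for temporal reachability if the prefix begins with $\exists$;*
3. *$\mathbf F_{\Omega_{k-1}}$-hard for temporal reachability if the prefix begins with $\forall$ and $k\ge2$.*

*For unrestricted prefixes, both classes are $\mathbf F_{\varepsilon_0}$-hard.*

*Proof Sketch.* The first path spells a computation on ordinals, and $k$ further paths check it. See Appendix B. ∎

Theorems 1–3 establish the table in Section 1.

**Corollary 1.** *Model checking of temporal safety budget formulas is $\mathbf F_{\varepsilon_0}$-complete, and the same holds for temporal reachability. Peano arithmetic does not prove the termination of any algorithm that decides either problem.*

*Proof.* Completeness follows from Theorems 1 and 3. Every provably total computable function of Peano arithmetic lies in $\mathcal F_{<\varepsilon_0}$ (Schwichtenberg and Wainer 2012, Chapter 4). ∎

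### 5.4 Beyond Safety and Reachability

Neither restriction on the body can simply be removed.

**Proposition 1.** *Already for the prefix $\exists\forall$, model checking is undecidable if the body may be a conjunction of a temporal safety and a temporal reachability body. It is also undecidable for temporal reachability if $\mathsf{ok}$ may occur with both polarities.*

The proof is in Appendix B.5.

## 6 Planning on a Budget

We extend the encoding of Beutner and Finkbeiner (2024) by a hidden credit.

**Definition 3.** The states of the planning problem $\mathcal G_{\mathcal T,\varphi}$ are the configurations. Each existential variable $\pi_i$ has an agent that chooses its directions from the history of $\langle l_1,\ldots,l_i\rangle$. Universal directions are chosen non-deterministically and simultaneously. A *plan* is a joint policy under which every infinite play satisfies $\psi$.

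This corresponds to their strong plans for reachability, and to their strong cyclic plans for safety. The policies of a plan define Skolem functions, so a plan implies $\mathcal T\models\varphi$.

Let $m$ be the number of existential blocks that are followed by a universal block. A prefix with $k$ alternations has $m\le\lceil k/2\rceil$.

**Theorem 4.** *For temporal safety and temporal reachability budget formulas, plan existence is in $\mathbf F_{\Omega_m}$ for fixed $m\ge1$, and is primitive recursive for $m=0$.*

*Proof Sketch.* The moves of the agents are fixed by their policies, so only the $m$ hidden universal blocks contribute levels to the trees. See Appendix A.4. ∎

**Corollary 2.** *Let $k\ge2$. No function in $\mathcal F_{<\Omega_k}$ maps every temporal safety instance $(\mathcal T,\varphi)$ with $k$ alternations to a safety or reachability instance $(\mathcal T',\varphi')$ with $m<k$ such that $\mathcal T\models\varphi$ iff $\mathcal G_{\mathcal T',\varphi'}$ has a plan.*

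*Proof.* Composing it with Theorem 4 would decide an $\mathbf F_{\Omega_k}$-hard problem within $\mathcal F_{<\Omega_k}$. ∎

This covers every repair that keeps the prefix and adds finite-state prophecies or lookahead. If we accept the full cost, however, ω-regular methods become available again.

**Proposition 2.** *For temporal safety and reachability budget formulas with a fixed number $k\ge1$ of alternations, there is $p\in\mathcal F_{<\Omega_k}$ such that capping the credit at $F_{\Omega_k}(p(|\mathcal T|+|\varphi|))$ does not change whether $\mathcal T\models\varphi$.*

The proof is in Appendix A.2. After capping, the body is ω-regular, so the complete prophecy construction of Winter and Zimmermann (2025) applies.

## 7 Conclusion

With one positively used resource and a given budget, temporal safety and reachability hyperproperties can be model checked on finite-state systems for every quantifier prefix. We have located the complexity exactly for every alternating prefix, except for $\forall^*\exists^*$ reachability, where we prove only a primitive recursive upper bound. For planning we prove only an upper bound. This suffices to show that the encoding saves about half of the levels.

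## A Upper Bounds

### A.1 Proof of Lemma 1

Define $\beta\{x\}$ like $\beta[x]$, but with $x$ copies in place of $x+1$, and put $0\{x\}=0$. A set $\{z_0<\dots<z_N\}$ is *$\beta$-large* if $\beta\{z_0\}\cdots\{z_N\}=0$. We use two known results.

**Fact 1** (Ketonen and Solovay 1981; stated as in Pelupessy 2016, Theorem 1). Let $h\ge1$, and let $Z$ be $\omega_h(r+5)$-large with $\min Z\ge3$. Every $r$-coloring of the $(h+1)$-element subsets of $Z$ has a homogeneous $Y\subseteq Z$ with $|Y|>\min Y$.

**Fact 2** (Schmitz 2014, with Schmitz 2016, Section 4.1.2, to absorb $f$). Let $\alpha\in\{\Omega_1,\Omega_2,\ldots,\varepsilon_0\}$, and let $f$ be as in Lemma 1. There is $p\in\mathcal F_{<\alpha}$ with the following property. If $\omega^{\alpha[x]}\ge\beta_0>\beta_1>\cdots$, and all coefficients in the hereditary Cantor normal form of $\beta_i$ are at most $f^i(x+1)$, then the sequence has at most $F_\alpha(p(x))$ members.

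**From Sequences to Arrays.** Let $h\ge1$. For $0\le j\le h$, we assign to each tuple $i_0<\dots<i_j$ a depth-$j$ node $g_j(i_0,\ldots,i_j)$ of one of the trees $X_{i_0},\ldots,X_{i_j}$. We identify nodes with their subtrees and maintain

$$g_j(i_0,\ldots,i_j)\not\le g_j(i_1,\ldots,i_{j+1}).\tag{1}$$

Set $g_0(i)=X_i$. Given $g_j$, let $P$ and $R$ be the two sides of (1).

If depth $j+1$ is existential, let $g_{j+1}(i_0,\ldots,i_{j+1})$ be a child of $P$ that is below no child of $R$. The next value $g_{j+1}(i_1,\ldots,i_{j+2})$ is a child of $R$, so (1) holds for $j+1$.

If depth $j+1$ is universal, let $g_{j+1}(i_0,\ldots,i_{j+1})$ be a child of $R$ that is above no child of $P$. The next value is then above no child of $R$, so (1) holds again.

**The Coloring.** If $g_h(i_0,\ldots,i_h)=(s,e)$, color the tuple by $s$ and the least $t\in\{0,\ldots,h\}$ with $e\le f^{i_t}(a)$. This uses $r=(h+1)|S|$ colors.

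Take a homogeneous set $i_0<i_1<\cdots$ with at least $h+2$ elements. By (1), the credits of its consecutive windows of size $h+1$ strictly decrease. Suppose $t\ge1$. Then the first window has credit at most $f^{i_t}(a)$, while minimality of $t$ gives the second a credit greater than $f^{i_t}(a)$. This is impossible, so $t=0$.

There are thus at most $f^{i_0}(a)+2$ windows. Hence every homogeneous set with least element $i_0$ has at most $f^{i_0}(a)+h+2$ elements.

**The Bound.** Identify index $i$ with $z_i=f^i(a+h+3)\ge f^i(a)+h+3$. No homogeneous set $Y$ now satisfies $|Y|>\min Y$. By Fact 1, $\{z_0,\ldots,z_N\}$ is not $\omega_h(r+5)$-large. Therefore

$$\beta_0=\omega_h(r+5),\qquad\beta_{i+1}=\beta_i\{z_i\}\quad(0\le i\le N)$$

is strictly descending. The coefficients of $\beta_i$ are at most $f^i(x+1)$ for $x=r+5+z_0$. Fact 2 with $\alpha=\Omega_h$ or $\alpha=\varepsilon_0$ gives claims 1 and 3. For claim 3, height 0 can be treated as height 1.

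For $h=0$, a state first seen at index $i$ occurs at most $f^i(a)+2$ times. Once the indices up to $i$ have been seen, the sequence must therefore end or show a new state within its first $|S|(f^i(a)+2)+1$ entries. Iterating $|S|$ times proves claim 2. ∎

### A.2 Proofs of Theorem 1 and Proposition 2

**Good Configurations.** Make the marked automaton states absorbing and remove unreachable states. For safety, call a configuration *good* if some word is accepted from its automaton state. For reachability, call it good if every word is accepted from there.

For safety, $\psi$ holds iff all configurations of the run are good, and a configuration that is not good has no good successor. For reachability, $\psi$ holds iff some configuration is good, and goodness persists.

Write $\gamma\cdot u$ for the configuration reached from $\gamma$ under a sequence $u$ of joint directions. We need two properties.

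- **Monotonicity.** If $e\le e'$ and $(s,e)\cdot u$ is good, then $(s,e')\cdot u$ is good. Indeed, the credits stay ordered, so the second run reads the same word with possibly more occurrences of $\mathsf{ok}$. Adding such occurrences preserves $\psi$.
- **Truncation.** If $|u|\le N$, replacing $e$ by $\min(e,WN)$ does not change whether $(s,e)\cdot u$ is good. A credit of at least $WN$ lasts for $N$ steps.

**Finite Horizons.** Let $X$ have height $k$, with depth $j$ of kind $\mathbb Q_j$. We say that $X$ *wins at horizon $N$* if

$$\mathbb Q_0u_0.\ \mathbb Q_1(x_1,u_1)\ldots\mathbb Q_k(x_k,u_k).\quad x_k\cdot(u_0,\ldots,u_k)\text{ is good}.$$

Here $u_j$ ranges over $A_j^N$, and $x_j$ over the children of $x_{j-1}$, with $x_0=X$. Let $X_{\mathit{init}}$ be a single branch ending in the initial configuration.

For safety, $\mathcal T\models\varphi$ iff $X_{\mathit{init}}$ wins at all horizons. To see this, note that the body is a decreasing intersection of clopen sets of direction sequences. Universal quantification commutes with this intersection. By compactness, so does existential quantification, and both preserve clopen sets. Taking complements shows that, for reachability, $\mathcal T\models\varphi$ iff $X_{\mathit{init}}$ wins at some horizon.

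Winning has the following properties.

- **(H1)** If $X\le Y$ and $X$ wins at $N$, then $Y$ wins at $N$. Winning passes to smaller horizons for safety, and to larger horizons for reachability.
- **(H2)** Truncating all credits to $WN$ does not affect winning at horizons up to $N$.
- **(H3)** Each $X$ has finitely many *successors*, whose credits exceed the largest credit in $X$ by at most $W$. Whether $X$ wins at $N+1$ is a Boolean function, independent of $N$, of which successors win at $N$.

The first part of (H1) follows from monotonicity by induction on the height. The rest of (H1) and (H2) follow from the observations above.

For (H3), let $a_0\in A_0$. The depth-$j$ nodes of the successor $X\cdot a_0$ are the tuples $(x_j,a_1,\ldots,a_j)$, where $x_j$ has depth $j$ in $X$ and $a_i\in A_i$. Its leaves are labeled $x_k\cdot(a_0,\ldots,a_k)$. Splitting off the first letter of each $u_j$ shows that $X$ wins at $N+1$ iff $\mathbb Q_0a_0$: $X\cdot a_0$ wins at $N$.

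**Lemma 2.** *Let a notion of winning on trees of height $h$ satisfy (H1)–(H3). Let $B$ be the bound of Lemma 1 for $f(x)=2x+1$ and $a=c+W$. Then the verdict for $X_{\mathit{init}}$ is the same at all horizons $N\ge B$.*

*Proof.* Call $X$ *critical at $N$* if its verdicts at $N$ and $N+1$ differ. By (H3), a tree that is critical at $N+1$ has a successor that is critical at $N$. If $X_{\mathit{init}}$ is critical at $N$, we thus obtain $X_0,\ldots,X_N$, where $X_i$ is critical at $N-i$ and has credits at most $c+Wi$.

For safety, let $i<j$. Then $X_i$ wins at $N-i$. The tree $X_j$ loses at $N-j+1$, and hence at $N-i$. So the sequence is bad.

For reachability, obtain $Y_i$ by truncating $X_{N-i}$ to $W(i+1)$. By (H2), $Y_i$ loses at $i$ and wins at $i+1$. For $i<j$, the tree $Y_i$ wins at $j$ and $Y_j$ does not. So $Y_0,\ldots,Y_N$ is bad.

In both cases, Lemma 1 gives $N<B$. ∎

It now suffices to compute $B$ and evaluate horizon $B$ by exhaustive search. The search is elementary in $B$ and the input size, which proves Theorem 1.

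For Proposition 2, cap the credit at any $K\ge c+WB$. Monotonicity and truncation remain valid for credits at most $K$, so Lemma 2 holds for the capped semantics with the same $B$. Up to horizon $B$, the cap has no effect. The two semantics therefore agree. ∎

### A.3 Proof of Theorem 2

Here $\mathbb Q_0=\forall$ and $\mathbb Q_1=\exists$. We work with trees of height $k-1$ whose depths have kinds $\mathbb Q_2,\ldots,\mathbb Q_k$. For $v\in A_0^*$, let $U(v)$ be the set of such trees $x_1$ with

$$\exists u_1.\ \mathbb Q_2(x_2,u_2)\ldots\mathbb Q_k(x_k,u_k).\quad x_k\cdot(v,u_1,\ldots,u_k)\text{ is good},$$

where all words have length $|v|$. Let $x_{\mathit{init}}$ be the child of $X_{\mathit{init}}$. Then $X_{\mathit{init}}$ wins at $N$ iff $x_{\mathit{init}}\in U(v)$ for all $v\in A_0^N$.

The set $U(v)$ is upward closed and closed under truncation to $W|v|$. Moreover, $U(v)\subseteq U(vv')$. Forming successors as in (H3), a tree $x$ lies in $U(vv')$ iff some $x\cdot(v,u_1)$ lies in $U(v')$. Hence

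$$U(v')=U(v'')\ \Longrightarrow\ U(vv')=U(vv'').\tag{2}$$

**Nested Repetitions.** Put $L_0=1$ and $L_{r+1}=L_r(|A_0|^{L_r}+1)$. We claim that every word of length $L_R$ has a factor $v_R$ belonging to a sequence $v_0,\ldots,v_R$ of nonempty words with

$$v_{r+1}=v_ry_rv_r\qquad\text{and}\qquad|v_r|\le L_r.$$

For $R=0$, take a letter. For the induction step, cut a word of length $L_{R+1}$ into pieces of length $L_R$. Two pieces are equal. Choose the same factor $v_R$ in both, and let $v_{R+1}$ extend from the first copy to the second.

**The Chain.** Suppose $X_{\mathit{init}}$ loses at horizon $L_R$, as witnessed by $u=u'v_Ru''$. We have $U(v_0)\subseteq\dots\subseteq U(v_R)$.

Suppose first that $U(v_ry_rv_r)=U(v_r)$ for some $r<R$. By (2), for all $j$,

$$U\big(u'(v_ry_r)^jv_r\big)=U(u'v_r)\subseteq U(u).$$

None of these sets contains $x_{\mathit{init}}$. Thus $X_{\mathit{init}}$ loses at arbitrarily large horizons, and $\mathcal T\not\models\varphi$.

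Otherwise, choose $x_r\in U(v_r)\setminus U(v_{r-1})$ for $1\le r\le R$. By truncation and upward closure, we may assume that its credits are at most $WL_r$. For $r<r'$, the upward closed set $U(v_{r'-1})$ contains $x_r$ but not $x_{r'}$. So $x_1,\ldots,x_R$ is bad.

With $f(x)=x^{x+1}+x+1$, induction gives $WL_r\le f^r(W+|A_0|)$. Lemma 1 for height $k-1$ therefore bounds $R$.

Choose $R$ above this bound. Then $\mathcal T\models\varphi$ iff $X_{\mathit{init}}$ wins at $L_R$. Evaluating this is primitive recursive in $R$ and the input size, which proves both claims. ∎

### A.4 Proof of Theorem 4

Write the prefix as $\forall U_0\,\exists E_0\cdots\forall U_m\,\exists E_m$, where only $U_0$ and $E_m$ may be empty. Since policies are deterministic, the agents in $E_j$ can recompute every existential path they observe from the paths of $U_0,\ldots,U_j$.

We may also let them see the directions of those universal paths. A policy that uses directions can be run on locations by fixing one direction for each edge. So $E_j$ acts as one team that observes the past directions of $U_0,\ldots,U_j$.

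Let $X$ have height $m$, with all depths universal. The environment first chooses a branch of $X$, and team $j$ learns its node at depth $j$. Play then starts at the leaf. Say that $X$ wins at $N$ if some joint policy guarantees a good configuration after $N$ steps.

By König's lemma, a safety plan exists iff $X_{\mathit{init}}$ wins at all horizons. Likewise, a reachability plan exists iff $X_{\mathit{init}}$ wins at some horizon.

For (H1), let $X\le Y$. Working from the root, map each node of $Y$ to a node of $X$ that is below it in the order, preserving parents. A team that sees a node of $Y$ plays as it would from the image. Monotonicity shows that winning is preserved. The dependence on $N$, and (H2), are as before.

For (H3), let a *prescription* $P$ assign a move of team $j$ to every node of depth $j$, for $0\le j\le m$. Let $a_j$ range over the joint directions of $U_j$. The successor $X\cdot(P,a_0)$ has depth-$j$ nodes $(x_j,a_1,\ldots,a_j)$. Its leaves are updated by $a_0,\ldots,a_m$ and the moves prescribed along the branch. After one step, team $j$ knows exactly $a_0$ and its node in this successor. Hence $X$ wins at $N+1$ iff, for some $P$ and all $a_0$, the tree $X\cdot(P,a_0)$ wins at $N$.

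Lemma 2 applies with height $m$. Policies for horizon $B$ can be searched in time elementary in $B$ and the input size. ∎

## B Lower Bounds

### B.1 Tests on Finite Words

Consider nonempty finite words, with variables ranging over positions or over $\{0,1\}$. A condition is *regular* if it is definable in monadic second-order logic, or equivalently by a finite automaton that reads the word with the variables marked.

An *atom* assigns to every position a weight from a fixed finite set of integers. The assignment must be regularly definable, and no negative weight may precede a positive one. The atom holds if the total weight is non-negative. Equivalently, all prefix sums are non-negative.

Regular conditions are atoms. So are inequalities $\lambda|P|\ge\mu|R|+g$, where $P$ and $R$ are regularly defined sets of positions, $P$ lies entirely before $R$, and $\lambda,\mu\ge0$ and $g$ are integer constants. The weight $-g$ goes on the first position if it is positive, and on the last otherwise.

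A *$\Sigma_j$ test* is an atom preceded by $j$ alternating, possibly empty, quantifier blocks starting with $\exists$. A *$\Pi_j$ test* starts with $\forall$. We use two closure properties.

- Atoms, $\Sigma_j$, and $\Pi_j$ are each closed under case distinction on regular conditions. Rename the bound variables apart, merge corresponding blocks, and select the atom according to the case. In particular, quantifiers can have regular ranges.
- For $j\ge1$, $\Sigma_j$ is closed under $\vee$ and $\Pi_j$ under $\wedge$. For $j\ge2$, both classes are closed under both connectives. Move the connective inward to a block of the matching kind, and replace it by a quantified bit and a case distinction.

Every $\Pi_j$ test $\theta$ has a *mirror* $\tilde\theta\in\Sigma_j$, which holds on a word iff $\theta$ fails on its reversal. To obtain it, swap the quantifiers, negate and reverse the weights, and subtract 1 at the last position.

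### B.2 From Tests to Formulas

Let $\theta$ be a $\Sigma_k$ or $\Pi_k$ test without free variables, where $k\ge1$. We evaluate it with paths $\pi_0,\ldots,\pi_k$, where $\pi_1,\ldots,\pi_k$ are quantified like the blocks of $\theta$.

After an initial dummy location, a path of $\mathcal T$ can spell any sequence of tuples. Each tuple consists of a letter, marks for variables, a *cut* bit, a weight, and a state of an automaton $\mathcal D$. Every location has its own proposition. The paths have the following roles.

- $\pi_0$ supplies the letters.
- A designated path, either $\pi_0$ or $\pi_1$, supplies the cut bits. The tested word ends at the first cut.
- $\pi_j$ supplies the variables of the $j$-th block of $\theta$. A position variable denotes its first marked position, or the last position if there is none. A bit is read at the first position.
- $\pi_k$ also supplies claimed weights and a run of $\mathcal D$.

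The deterministic automaton $\mathcal D$ reads letters, marks, cuts, and claimed weights. On reading the first cut, it enters the sink $\mathit{right}$ if the claimed weights are those of the atom, and the sink $\mathit{wrong}$ otherwise. The function $w$ returns the claimed weight on $\pi_k$, which is 0 at the dummy location. The budget is 0.

Let $\mathit{done}=\mathit{right}\vee\mathit{wrong}$, read on $\pi_k$. Let $\mathit{cons}$ say that the next state on $\pi_k$ is the correct successor, or the initial state of $\mathcal D$ if we are at the dummy location. Define

$$\mathit{pass}=\begin{cases}\mathit{right}\wedge\mathsf{ok}&\text{if }\pi_k\text{ is existential},\\(\mathit{right}\wedge\mathsf{ok})\vee\mathit{wrong}\vee(\neg\mathit{done}\wedge\neg\mathit{cons})&\text{if }\pi_k\text{ is universal}.\end{cases}$$

The body $\psi_{\mathsf U}=(\mathit{cons}\wedge\neg\mathit{done})\,\mathsf U\,\mathit{pass}$ is a temporal reachability body. Its weak-until version $\psi_{\mathsf W}$ is a temporal safety body. Both use $\mathsf{ok}$ positively.

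Incorrect runs or weights falsify the body when $\pi_k$ is existential and satisfy it when $\pi_k$ is universal, provided there is a cut. So only the correct choices matter. For these, $\mathsf{ok}$ holds just after the cut iff the atom holds. Without a cut, a correct run never reaches a sink. We obtain the following lemma.

**Lemma 3.** *Fix the letters and cut bits, and quantify the remaining components of $\pi_1,\ldots,\pi_k$. If there is a cut, both bodies evaluate $\theta$ on the word ending at the first cut. If there is none, $\psi_{\mathsf U}$ gives false and $\psi_{\mathsf W}$ gives true.*

### B.3 Comparing Ordinals

Fix $d$. A *level-0 term* is a digit in $\{0,\ldots,d\}$. A *level-$j$ term* is a possibly empty list of level-$(j-1)$ terms, enclosed in brackets that carry the label $j$.

A term is *sorted* if all its lists are non-increasing, with lists compared lexicographically and proper prefixes being smaller. A sorted list $(t_1,\ldots,t_b)$ denotes $\omega^{t_1}+\dots+\omega^{t_b}$. We identify sorted level-$j$ terms with the ordinals below $\omega_j(d+1)$. The *width* of a term is the maximal length of a list in it. A level-$j$ term of width at most $x$ has at most $(x+2)^j$ symbols.

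**Lemma 4.** *Let $\epsilon\in\{0,1\}$. For sorted level-$j$ terms $s$ and $t$, with $s$ written before $t$, the relation $s\ge t+\epsilon$ has both a $\Sigma_{j+1}$ test and a $\Pi_{j+1}$ test.*

*Proof.* For $j=0$, the relation is regular. Otherwise, let $s=(s_1,\ldots,s_a)$ and $t=(t_1,\ldots,t_b)$. Write $[C]$ for 1 if $C$ holds and for 0 otherwise. We claim that $s\ge t+\epsilon$ is equivalent to

$$\exists p\le b+1.\ \ a\ge\min(p,b+\epsilon)\ \wedge\ \forall q\le a.\ \forall r\le\min(p,b).\ \big(q>r\ \vee\ s_q\ge t_r+[r=p]\big),\tag{3}$$

where all indices are positive.

If $s\ge t+\epsilon$, take $p=b+1$ when $t$ is a prefix of $s$, and the first differing index otherwise. For $q\le r$, sortedness gives $s_q\ge s_r$, so (3) holds. Conversely, taking $q=r$ in (3) gives $s_r\ge t_r$ for all $r\le\min(p,b)$, with strict inequality at $r=p$. Together with the bound on $a$, this yields $s\ge t+\epsilon$.

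Apply (3) to $t\ge s+(1-\epsilon)$ and negate it. This shows that $s\ge t+\epsilon$ is also equivalent to

$$\forall p\le a+1.\ \ \min(p,a+1-\epsilon)>b\ \vee\ \exists r\le b.\ \exists q\le\min(p,a).\ \big(q\ge r\ \wedge\ s_q\ge t_r+[q\ne p]\big).\tag{4}$$

Represent an index by the first symbol of its item, and the index after the last item by the closing bracket. Comparisons of indices within one list are regular. Every other numerical comparison in (3) and (4) has a count in $s$ on its larger side and a count in $t$ on its smaller side. It is therefore an atom.

For $j=1$, the comparisons of items are regular, so the parenthesized expressions are atoms. For $j\ge2$, substitute the inductive $\Pi_j$ tests in (3) and the inductive $\Sigma_j$ tests in (4). The closure properties give $\Sigma_{j+1}$ and $\Pi_{j+1}$, respectively. ∎

Sortedness of a level-$k$ term has a $\Pi_k$ test: apply the universal test of Lemma 4 to all adjacent items of all lists. This is correct by induction on their level.

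We also need to certify that an ordinal has not *increased* too much. For a sorted term $\alpha>0$, let $\mathrm{pred}_x(\alpha)$ be the largest sorted term below $\alpha$ of the same level and of width at most $x$.

**Lemma 5.** *Let $\gamma$ and $\alpha>0$ be sorted level-$j$ terms. Let $x\ge1$ be written in unary, with $\gamma$ preceding both $\alpha$ and $x$. There is a $\Sigma_{j+1}$ test $D_j(\gamma,\alpha,x)$ such that:*

1. *$D_j(\gamma,\alpha,x)$ implies $\gamma\ge\mathrm{pred}_x(\alpha)$;*
2. *if $\alpha$ has width at most $x$, then $D_j(\mathrm{pred}_x(\alpha),\alpha,x)$ holds.*

*Proof.* For digits, use $\gamma\ge\alpha-1$. Otherwise, let $\eta$ be the last item of $\alpha$, and let $\alpha^-$ be the list without it. Define

$$D_j(\gamma,\alpha,x):\quad\gamma\ge\alpha^-\ \wedge\ \big(\eta=0\ \vee\ \exists q.\ q\ge x\wedge D_{j-1}(\gamma_q,\eta,x)\big),$$

where $q$ ranges over the indices of $\gamma$. The first conjunct is given by Lemma 4 with the last item ignored, and $q\ge x$ is an atom. So the test is $\Sigma_{j+1}$.

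For claim 1, let $\beta<\alpha$ have width at most $x$. If $\beta\le\alpha^-$, then $\beta\le\gamma$. Otherwise, $\beta$ consists of $\alpha^-$ followed by items below $\eta$. Thus $\eta\ne0$, and by induction these items are at most $\gamma_q$. Since $q\ge x$, the first $x$ items of $\gamma$ are at least $\gamma_q$. If $\gamma$ begins with $\alpha^-$, it dominates $\beta$ item by item. If it does not, then $\gamma\ge\alpha^-$ makes it larger than $\beta$ at the first difference.

For claim 2, if $\eta=0$, then $\mathrm{pred}_x(\alpha)=\alpha^-$. Otherwise, $\mathrm{pred}_x(\alpha)$ is $\alpha^-$ filled up to length $x$ with copies of $\mathrm{pred}_x(\eta)$. Choose $q=x$ and apply the induction hypothesis. ∎

### B.4 Proof of Theorem 3

Counter machines simulate Turing machines with elementary overhead. By Section 4.3, every problem in $\mathbf F_{\Omega_k}$ therefore reduces to the following promise problem. We are given a number $n$ and a deterministic counter machine $M$ that starts with zero counters and changes at most one counter by one per step. Either $M$ accepts within $F_{\Omega_k}(n)$ steps, or it never accepts. We must decide which.

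**A Potential.** Use level-$k$ terms with $d=n+1$. Put $\alpha_0=\omega_k(n+1)$, which has width 1, and $x_0=n+1$. For $x\ge1$, define

$$V(\alpha,x)=\max\big(\{x\}\cup\{V(\beta,2x):\beta<\alpha,\ \mathrm{width}(\beta)\le x\}\big).$$

This is monotone in $\alpha$ by definition, and in $x$ by induction. Consequently,

$$V(0,x)=x,\qquad V(\alpha,x)=V(\mathrm{pred}_x(\alpha),2x)\quad\text{for }\alpha>0.\tag{5}$$

We claim that $V(\alpha_0,x_0)\ge F_{\Omega_k}(n)$. Let $\alpha_{i+1}=\alpha_i[n+i]$, and let $N$ be the first index with $\alpha_N=0$. Monotonicity of the Hardy functions gives $H^{\alpha_i}(n+i)\le H^{\alpha_{i+1}}(n+i+1)$. Hence $F_{\Omega_k}(n)=H^{\alpha_0}(n)\le n+N$.

Step $i$ increases the width by at most $n+i$. By induction, $\alpha_{i+1}$ has width at most $2^ix_0$. Thus $V(\alpha_0,x_0)\ge2^Nx_0\ge n+N$, as claimed.

**Records.** Add two counters, *fuel* and *waste*, to $M$. Every step takes one unit of fuel and puts it on the incremented counter, or on waste if there is no increment. A decrement also moves its unit to waste. Each update vector $\delta$ then has sum 0 and decreases the fuel.

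A *record* is one of the following, followed by arbitrary padding:

- $(\downarrow,\alpha,x)$ or $(\uparrow,\alpha,x)$, with $\alpha$ a sorted level-$k$ term and $x\ge1$;
- $(z,\vec y)$, with $z$ a state of $M$ and $\vec y$ the values of all counters;
- $\mathit{end}$.

Numbers are written in unary. The initial record is $(\downarrow,\alpha_0,x_0)$. We allow these steps:

1. $(\downarrow,\alpha,x)\to(\downarrow,\beta,x')$ if $\beta<\alpha$, $\mathrm{width}(\beta)\le x$, and $x'\le2x$.
2. $(\downarrow,\alpha,x)\to(z_{\mathit{init}},\vec y)$ if the fuel is at most $x$ and all other counters are zero.
3. $(z,\vec y)\to(z',\vec y\,')$ if the transition of $M$ at $(z,\vec y)$ leads to $z'$ with update $\delta$, and $\vec y\,'\le\vec y+\delta$.
4. $(z_{\mathit{acc}},\vec y)\to(\uparrow,0,x)$ if $x\le\sum\vec y$.
5. $(\uparrow,\gamma,y)\to(\uparrow,\alpha,x)$ if $\alpha>0$, $2x\le y$, and $D_k(\gamma,\alpha,x)$.
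6. $(\uparrow,\alpha_0,x_0)\to\mathit{end}$, and $\mathit{end}\to\mathit{end}$.

On words $u\#v\#$, the relation $u\to v$ has a $\Sigma_{k+1}$ test. The record formats, the applicable rule, and zero tests are regular. Sortedness and ordinal comparisons are covered by Appendix B.3. All remaining conditions are universally quantified atoms.

**Soundness.** Give the records $(\downarrow,\alpha,x)$ and $(\uparrow,\alpha,x)$ potential $V(\alpha,x)$, and give $(z,\vec y)$ potential $\sum\vec y$. Rules 1–5 never increase the potential. For rule 5, this follows from Lemma 5, equation (5), and monotonicity.

A chain from the initial record to $\mathit{end}$ passes through $(\uparrow,\alpha_0,x_0)$, whose potential equals the initial one. The potential is therefore constant up to that point. Every application of rule 3 is exact, so $M$ accepts.

Moreover, every infinite chain reaches $\mathit{end}$. Rule 1 decreases an ordinal, rule 3 decreases the fuel, rule 5 decreases $x$, and no phase can be re-entered.

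**Completeness.** Suppose $M$ accepts. Follow (5) from the initial record down to $(\downarrow,0,V(\alpha_0,x_0))$. This provides enough fuel to simulate $M$ exactly. Then retrace the descent upward. Each ordinal along it has width at most its accompanying number, so Lemma 5 permits every upward step.

In record $i$ of this chain, counted from 0, widths and counter sums are at most $2^ix_0$. We can therefore pad record $i$ to length $2^{ki}\cdot2(x_0+2)^k$.

**One Test for the Whole Chain.** Write a chain as $u_0\#u_1\#\cdots$. Annotate the word with the outer existential witnesses of each step test. Use separate tracks for even and odd steps, since windows $u_i\#u_{i+1}\#$ of equal parity are disjoint. With these witnesses supplied, each step has a $\Pi_k$ test.

Let $\theta$ be the $\Pi_k$ test expressing the following about a finite annotated word.

- It agrees with the padded initial record and its closing $\#$, as far as it is long enough.
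- Every complete window $u_i\#u_{i+1}\#$ passes its step test.
- $|u_{i+1}|\le2^k|u_i|$ for every $i$, also when $u_{i+1}$ is unfinished.

Let $\theta_{\mathit{end}}$ additionally require a complete $\mathit{end}$ record. If all prefixes of an infinite word satisfy $\theta$, the length condition forces all its records to be finite. Soundness and completeness now show that these three statements are equivalent:

- (a) $M$ accepts.
- (b) Some infinite word has only prefixes that satisfy $\theta$.
- (c) Some finite word satisfies $\theta_{\mathit{end}}$.

**The Formulas.** We apply Lemma 3 in three ways.

| Case | Test | Path supplying the cut | Body | Formula holds iff |
|---|---|---|---|---|
| Safety, leading $\exists$ | $\theta$ | $\pi_1$ | $\psi_{\mathsf W}$ | (b) |
| Reachability, leading $\exists$ | $\theta_{\mathit{end}}$ | $\pi_0$ | $\psi_{\mathsf U}$ | (c) |
| Safety, leading $\forall$ | $\tilde\theta_{\mathit{end}}$ | $\pi_0$ | $\psi_{\mathsf W}$ | not (c) |

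Each formula has exactly $k$ alternations, and $\mathbf F_{\Omega_k}$ is closed under complement. Unused variables extend the hardness to blocks of any size. An unused leading universal block gives claim 3 from claim 2.

The construction is primitive recursive in $M$, $n$, and $k$. Since $F_{\varepsilon_0}(n)=F_{\Omega_{n+1}}(n)$, taking $k=n+1$ proves $\mathbf F_{\varepsilon_0}$-hardness. ∎

### B.5 Proof of Proposition 1

Let $M$ be any deterministic counter machine, extended with fuel and waste. Use only unpadded records $(z,\vec y)$, beginning with an initial configuration that has arbitrary fuel.

For the first claim, allow rule 3 and a restart from an accepting record to an initial one. Require that record lengths never increase, including for an unfinished last record. These conditions form a $\Pi_1$ test. By Lemma 3, an $\exists\forall$ safety formula says that all prefixes of $\pi_0$ pass it. Conjoin the reachability condition that $\#$ eventually occurs on $\pi_0$.

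If $M$ accepts, repeating its run with enough fuel satisfies the formula. Conversely, any witness has a finite first record and hence is an infinite chain. Its record lengths eventually stabilize, after which rule 3 is exact. Since rule 3 consumes fuel, restarts occur infinitely often. Between two sufficiently late restarts lies an exact accepting run.

For the second claim, extend the construction in Appendix B.2 with a sink that demands $\neg\mathsf{ok}$. The universal path may then choose either an atom or a negated atom to check. Rule 3 can thus require $\vec y\,'=\vec y+\delta$. With the cut on $\pi_0$, an $\exists\forall$ reachability formula expresses that an exact finite chain reaches an accepting state. This holds iff $M$ accepts. ∎
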